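\documentclass[3p,number,nopreprintline]{elsarticle}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{A tight approximation algorithm for matroid-constrained assortment optimization under nested logit model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study assortment optimization under the $d$-level nested logit model with a matroid constraint, such as cardinality limits on disjoint product classes that cut across the nests.
Let $\rho_1=1$ and $\rho_{d+1}=1-e^{-\rho_d}$.
For every fixed $d\ge2$ and $\varepsilon>0$, we give a randomized polynomial-time algorithm with ratio $\rho_d-\varepsilon$, and we prove that ratio $\rho_d+\varepsilon$ is NP-hard even if the only constraint is to offer at most one product per class.
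The approximation threshold is thus $1-1/e$ for the two-level model and is asymptotic to $2/d$ for deep ones.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic task in revenue management is to select the products to put on offer. Prices are given, customers substitute among the offered products according to a choice model, and the seller seeks the largest expected revenue. See \cite{kok} for a survey.

The selection is usually restricted. A store has a limited number of slots on each shelf, a contract may cap the number of items from one supplier, and an item can be sold in only one of several formats. Each rule divides the products into disjoint classes and limits the number offered from every class. These \emph{disjoint-cardinality constraints} are exactly the partition matroids.

For the multinomial logit (MNL) model such restrictions cause no difficulty. Talluri and van Ryzin \cite{talluri} solved the unconstrained problem, \cite{rss} added a cardinality limit, and \cite{sumida} allowed totally unimodular constraints. Any matroid can be handled by Megiddo's method for ratio objectives \cite{megiddo}. Udwani \cite{udwani} obtained constant ratios under a matroid constraint for some other models, including the Markov chain model.

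The nested logit model groups similar products into nests, which may in turn be grouped, for $d$ levels in total. With dissimilarity parameters at most one, the unconstrained problem is solvable in polynomial time \cite{davis,li}. For two levels, Gallego and Topaloglu \cite{gallego} gave a linear program for one cardinality limit per nest, and Xie \cite{xie} replaced it with a fast combinatorial algorithm. A single limit across all nests can be handled exactly if it counts products \cite{feldman}, and by an approximation scheme if it measures space \cite{segev}. Capacitated multilevel models are treated in \cite{chen}. In all these works the constraints follow the nest structure. For general linear constraints there are integer programming methods \cite{pham}, which carry no polynomial time bound. Yet nests describe the customer's tastes and classes describe the seller's operations, so the two need not agree.

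This paper determines how well the problem can be approximated when they do not. Define
\begin{equation}\label{eq:rho}
\rho_1=1,\qquad \rho_{d+1}=1-e^{-\rho_d},
\end{equation}
so that $\rho_2=1-1/e\approx0.632$, $\rho_3\approx0.469$ and $\rho_4\approx0.374$. The number $\rho_d$ is the probability that a branching process with Poisson$(1)$ offspring survives for $d-1$ generations. We show that it is the exact approximation threshold for $d$ levels. Theorem \ref{thm:alg} achieves $\rho_d-\varepsilon$ under any matroid, together with the per-nest limits of \cite{gallego,xie}. Theorem \ref{thm:hard} shows that $\rho_d+\varepsilon$ is NP-hard for disjoint-cardinality constraints alone, even when all dissimilarity parameters are arbitrarily close to the MNL value $1$. We know of no earlier constant ratio or constant-factor hardness for this problem, even with two levels.

Like \cite{gallego,xie}, we build a short list of candidates for each nest. Our candidates, however, are weighted matroids rather than assortments. The choice of products is left to one weighted matroid intersection, whose value is submodular in the set of candidates. We maximize this value by applying the continuous greedy method \cite{ccpv} once per level. That a $\beta$-approximate greedy step leads to the factor $1-e^{-\beta}$ is well known; see \cite{hochbaum}, and \cite{fgms} for related assignment problems. The hardness proof shows that this loss is unavoidable at every level. It takes a product of Feige's set systems \cite{feige}, in the spirit of the recursive construction of \cite{hk}, and realizes the product with nests that must commit to one of several groups of children.

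Section \ref{sec:review} states the problem. Section \ref{sec:cand} constructs the candidates, Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:hard} proves the matching hardness.

\section{Review of the problem}\label{sec:review}

\subsection{Problem description}

We use the model of \cite{li}. The $n$ products are the leaves of a rooted tree, all at depth $d\ge2$. The nodes at depths $1,\dots,d-1$ are the \emph{nests}, and those at depth $d-1$ are the \emph{bottom nests}. The \emph{height} of a node is $d$ minus its depth. Product $j$ has weight $v_j>0$ and revenue $r_j\ge0$, nest $k$ has dissimilarity parameter $\gamma_k\in(0,1]$, and the no-purchase weight is $v_0>0$.

Given an assortment $S$, product $j$ has attraction $w_j(S)=v_j$ if $j\in S$ and $0$ otherwise. For the other nodes,
\[
V_k(S)=\sum_{c\text{ child of }k}w_c(S),\qquad w_k(S)=V_k(S)^{\gamma_k}\quad\text{if $k$ is a nest}.
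\]
The customer moves from the root to its child $c$ with probability $w_c(S)/(v_0+V_{\rm root}(S))$, and leaves with the remaining probability. From a nest $k$ she moves to its child $c$ with probability $w_c(S)/V_k(S)$. She buys the product she reaches. Writing $k\ni j$ when nest $k$ is an ancestor of $j$, the expected revenue is
\[
\Pi(S)=\frac{\sum_{j\in S}r_jv_j\prod_{k\ni j}V_k(S)^{\gamma_k-1}}{v_0+V_{\rm root}(S)}.
\]

Let $\mathcal M$ be a matroid on the products, given by an independence oracle. We call $S$ \emph{feasible} if it is independent in $\mathcal M$ and has at most $C_i$ products in each bottom nest $i$. Let $Z^*$ be the largest revenue of a feasible assortment. We may assume that every single product is feasible and that $Z^*>0$. The problem of \cite{xie} is the case where $d=2$ and all sets are independent.

\subsection{The parametric formulation}

As usual, we remove the denominator by fixing a target revenue $z$. Let
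\[
H_z(S)=\sum_{j\in S}(r_j-z)\,v_j\prod_{k\ni j}V_k(S)^{\gamma_k-1}.
\]
Since $\sum_{j\in S}v_j\prod_{k\ni j}V_k(S)^{\gamma_k-1}=V_{\rm root}(S)$, we have
\begin{equation}\label{eq:param}
\Pi(S)\ge z\iff H_z(S)\ge v_0z.
\end{equation}

\begin{proposition}[Removing the denominator]\label{prop:param}
Let $0<z\le Z^*$, $0<\rho\le1$ and $Z_1=\max_j\Pi(\{j\})$.
\begin{enumerate}
\item[(a)] Some feasible $S\subseteq\{j:r_j>z\}$ has $H_z(S)\ge v_0z$.
\item[(b)] If $H_z(S)\ge\rho v_0z$, then $\Pi(S)\ge\rho z$.
\item[(c)] $Z_1\le Z^*\le nZ_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), apply \eqref{eq:param} to an optimal assortment and delete its products with $r_j\le z$. The deleted terms are nonpositive, and the other terms do not decrease because $\gamma_k\le1$. For (b), use $H_{\rho z}(S)\ge H_z(S)$ and \eqref{eq:param}. For (c), take $S$ from (a) with $z=Z^*$. Then $H_z(S)\le\sum_{j\in S}H_z(\{j\})$, so some single product satisfies (b) with $\rho=1/n$.
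\end{proof}

It therefore suffices to maximize $H_z$ approximately over the products with $r_j>z$. This function is neither monotone nor submodular: one heavy product with a tiny margin destroys the value of its nest, after which a second one does almost no harm.

\section{The candidate sets}\label{sec:cand}

Fix $z$ and discard the products with $r_j\le z$. Fix also $\delta<1/(6d)$ with $1/\delta$ a positive integer, and put $\lambda=(1+\delta)^3$. ``Polynomial'' means polynomial in the input size for fixed $d$ and $\delta$.

\subsection{The candidates for an individual nest}

If $V_k(S)\le B_k$ for all $k$, then replacing $V_k(S)$ by $B_k$ gives a linear lower bound on $H_z(S)$. In a bottom nest, the condition $V_i(S)\le B_i$ is a knapsack constraint. We cover it by matroids, using the enumeration of Chekuri and Khanna \cite{ck}.

\begin{lemma}\label{lem:cover}
For a bottom nest $i$ and a number $B>0$, one can list in polynomial time a family of matroids on the products of $i$ such that
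\begin{enumerate}
\item[(a)] every $T$ with $|T|\le C_i$ and $V_i(T)\le B$ is independent in one of them;
\item[(b)] every $T$ that is independent in one of them has $|T|\le C_i$ and $V_i(T)\le\lambda B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L=\lceil\log_{1+\delta}(n/\delta)\rceil$ and $\omega_l=(\delta B/n)(1+\delta)^l$, so that $\omega_L\ge B$. For $l=1,\dots,L$, band $l$ consists of the products with $\omega_{l-1}<v_j\le\omega_l$. Take any $\kappa\in\mathbb Z_{\ge0}^L$ with $\sum_l\kappa_l\le L+L/\delta$. Declare $T$ independent if $|T|\le C_i$, no product of $T$ has weight above $\omega_L$, and $T$ has at most $\kappa_l\delta B/(L\omega_{l-1})$ products in each band $l$. This is a truncated partition matroid. There are at most $2^{2L+L/\delta}=(n/\delta)^{O(1/\delta^2)}$ vectors $\kappa$.

For (a), let $T_l$ be the part of $T$ in band $l$ and take $\kappa_l=\lceil LV_i(T_l)/(\delta B)\rceil$. For (b), the products with $v_j\le\omega_0$ weigh at most $\delta B$ together, and band $l$ contributes at most $(1+\delta)\kappa_l\delta B/L$. The total is at most $\delta B+(1+\delta)^2B\le\lambda B$.
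\end{proof}

By induction on the height, every nonzero $V_k(S)$ lies between $\underline v=\min\{1,\min_jv_j\}$ and $\overline v=n\max\{1,\max_jv_j\}$. A \emph{budget} is a number $\underline v(1+\delta)^l$, $l\in\mathbb Z_{\ge0}$, not exceeding $(1+\delta)^d\,\overline v$.

A \emph{state} of a nest assigns a budget to that nest and to every nest above it, in such a way that $B_c^{\gamma_c}\le B_k$ whenever $c$ and $k$ are among these nests and $c$ is a child of $k$. The root has one state, which assigns nothing.

A \emph{candidate} $\alpha$ consists of a state of a bottom nest $i$ and one matroid $\mathcal N_\alpha$ from Lemma \ref{lem:cover} for $i$ and $B_i$. It gives each product $j$ of $i$ the profit
\[
p^\alpha_j=(r_j-z)\,v_j\prod_{k\ni j}B_k^{\gamma_k-1}.
\]
The set $\mathcal T$ of all candidates has polynomial size $N$.

\subsection{The candidates for the whole problem}

For $X\subseteq\mathcal T$ define
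\begin{equation}\label{eq:F}
F(X)=\max\sum_{\alpha\in X}\sum_{j\in T_\alpha}p^\alpha_j,
\end{equation}
where the sets $T_\alpha$ are pairwise disjoint, each $T_\alpha$ is independent in $\mathcal N_\alpha$, and their union is independent in $\mathcal M$. The next fact is a matroid counterpart of bidder submodularity in auctions of substitutes \cite{ausubel}.

\begin{proposition}[Submodularity]\label{prop:sub}
$F$ is monotone and submodular, and $F(\emptyset)=0$. The value $F(X)$ and a maximizer in \eqref{eq:F} can be computed in polynomial time.
\end{proposition}
\begin{proof}
Consider the ground set of pairs $(\alpha,j)$, where $j$ is a product in the nest of $\alpha$. Let $\mathcal M'$ be the matroid in which a set of pairs is independent if its products are distinct and independent in $\mathcal M$. Then \eqref{eq:F} is the weighted intersection problem for $\mathcal M'$ and the direct sum of the $\mathcal N_\alpha$, $\alpha\in X$, with all other pairs being loops. It is solvable in polynomial time \cite{frank}. Monotonicity and $F(\emptyset)=0$ are clear.

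For a matroid $\mathcal N$ and a real vector $u$, let $\phi_{\mathcal N}(u)$ be the largest $u$-weight of an independent set. The greedy algorithm gives $\phi_{\mathcal N}(u)=\int_0^\infty\operatorname{rank}_{\mathcal N}\{e:u_e>t\}\,dt$. Hence $\phi_{\mathcal N}$ is nondecreasing, and submodularity of the rank gives
\begin{equation}\label{eq:lattice}
\phi_{\mathcal N}(u\vee u')+\phi_{\mathcal N}(u\wedge u')\le\phi_{\mathcal N}(u)+\phi_{\mathcal N}(u'),
\end{equation}
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The weight splitting theorem \cite{frank} says that the largest $p$-weight of a common independent set of two matroids $\mathcal N,\mathcal N'$ is $\min_u\{\phi_{\mathcal N}(u)+\phi_{\mathcal N'}(p-u)\}$. Therefore
\[
F(X)=\min_u\Big\{\phi_{\mathcal M'}(u)+\sum_{\alpha\in X}\phi_{\mathcal N_\alpha}(p^\alpha-u^\alpha)\Big\},
\]
where $u^\alpha$ is the part of $u$ on the pairs $(\alpha,\cdot)$.

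Let $u$ and $u'$ be minimizers for $X$ and $X'$. Use $u\vee u'$ for $X\cup X'$ and $u\wedge u'$ for $X\cap X'$. Inequality \eqref{eq:lattice} bounds the terms of $\mathcal M'$ and of each $\alpha\in X\cap X'$. If $\alpha$ lies in exactly one of $X,X'$, its term does not increase, because $\phi_{\mathcal N_\alpha}$ is nondecreasing. Adding up gives $F(X\cup X')+F(X\cap X')\le F(X)+F(X')$.
\end{proof}

Next we specify which candidates may be used together. Let $s$ be a state of a node $k$ of height at least $2$. An \emph{extension} $e$ of $s$ is a state of a child $c$ of $k$ that agrees with $s$. We put $\cost(e)=B_c^{\gamma_c}/B_k$ if $k$ is a nest, and $\cost(e)=0$ if $k$ is the root. \emph{Exact plans} are subsets of $\mathcal T$, defined recursively.
\begin{itemize}
\item An exact plan for a state of a bottom nest consists of at most one candidate with that state.
\item For any other state, choose extensions at distinct children with total cost at most $1$, choose an exact plan for each, and take the union.
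\end{itemize}
\emph{Relaxed plans} are defined in the same way, with the bound $1$ replaced by $\lambda$ at every level.

\begin{proposition}[Plans and assortments]\label{prop:plans}
For every feasible $S$ there is an exact plan $X$ for the root with $F(X)\ge(1+\delta)^{-d^2}H_z(S)$. Conversely, if $X$ is a relaxed plan for the root and $(T_\alpha)$ attains $F(X)$, then $S=\bigcup_\alpha T_\alpha$ is feasible and $H_z(S)\ge\lambda^{-d^2}F(X)$.
\end{proposition}
\begin{proof}
Given $S$, assign budgets from the bottom up to the nests with $V_k(S)>0$. For a bottom nest, round $V_i(S)$ up to a budget. For a higher nest, round up the sum of $B_c^{\gamma_c}$ over its children that have a budget. By induction, a nest of height $t$ has $V_k(S)\le B_k\le(1+\delta)^tV_k(S)$, so the required budgets exist. In each bottom nest with a budget, choose by Lemma \ref{lem:cover}(a) a matroid in which its part of $S$ is independent. This is an exact plan, and the parts of $S$ are admissible in \eqref{eq:F}. Each product has fewer than $d$ nests above it, and each of them satisfies $B_k^{\gamma_k-1}\ge(1+\delta)^{-d}V_k(S)^{\gamma_k-1}$. The first claim follows.

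A relaxed plan gives a single budget to each nest it uses, and it has at most one candidate per bottom nest. By Lemma \ref{lem:cover}(b), $S$ is feasible and $V_i(S)\le\lambda B_i$ in the bottom nests used. If $V_c(S)\le\lambda^tB_c$ for the used children of a nest $k$, then $V_k(S)\le\lambda^t\sum_cB_c^{\gamma_c}\le\lambda^{t+1}B_k$. So $V_k(S)\le\lambda^dB_k$ for all used nests, which gives the second claim.
\end{proof}

\section{The algorithm and analysis}\label{sec:alg}

We first give a recursive procedure that finds a good plan for any monotone submodular objective. We then apply it to $F$ at the root.

\subsection{Finding a plan for an individual state}

Let $\mathcal T_s$ be the set of candidates that lie at or below the node of state $s$ and agree with $s$. Each of them is by itself an exact plan for $s$. Let $G$ be monotone and submodular with $G(\emptyset)=0$, and let $\mathrm{OPT}(s,G)$ be its maximum over exact plans for $s$.

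Algorithm \ref{alg:plan} keeps a lottery for each child. An outcome of the lottery is either ``nothing'', or an extension at that child together with a relaxed plan for it. A \emph{draw} runs all lotteries independently and takes the union of the resulting plans. Its cost is the total cost of the resulting extensions. As in \cite{kulik}, we enumerate the expensive choices and control the cheap ones by concentration. Call a set $\Lambda$ of extensions a \emph{guess} if they belong to distinct children, each costs more than $\delta^3$, and $\cost(\Lambda)\le1$. A guess has at most $\delta^{-3}$ elements, so there are polynomially many.

\begin{algorithm}[h]
\caption{\textsc{Plan}$(s,G)$}\label{alg:plan}
\begin{algorithmic}[1]
\State If $G(\mathcal T_s)=0$, return $\emptyset$. If $s$ belongs to a bottom nest, return the best single candidate in $\mathcal T_s$.
\State $G_1\gets\max_{\alpha\in\mathcal T_s}G(\{\alpha\})$ and $J\gets n^2/\delta$.
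\For{each $W=G_1(1+\delta)^l\le NG_1$, $l\in\mathbb Z_{\ge0}$, and each guess $\Lambda$}
\State $g\gets\min\{G/W,1\}$. Put all the mass of every lottery on ``nothing''.
\State Let $\Lambda'$ be the set of extensions of cost at most $\delta^3$ at children not used by $\Lambda$.
\For{$t=0,\dots,J-1$}
\State Let $\hat D(Y)$ be the average of $g(X\cup Y)-g(X)$ over a sample of independent draws $X$.\label{line:sample}
\State $Y_e\gets\textsc{Plan}(e,\hat D)$ for every $e\in\Lambda\cup\Lambda'$.
\State Find $y$ maximizing $\sum_ey_e\hat D(Y_e)$ subject to \eqref{eq:lp}.
\State For each $e$, move mass $y_e/J$ from ``nothing'' to $(e,Y_e)$ in the lottery of its child.
\EndFor
\State Take a sample of independent draws and record those of cost at most $\lambda$.\label{line:round}
\EndFor
\State \Return the plan with the largest value of $G$ among $\emptyset$ and the recorded draws.
\end{algorithmic}
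\end{algorithm}

The linear program in the algorithm has one variable for each $e\in\Lambda\cup\Lambda'$, and its constraints are
\begin{equation}\label{eq:lp}
y\ge0,\qquad\sum_{e\text{ at }c}y_e\le1\ \text{ for each child }c,\qquad\sum_{e\in\Lambda'}\cost(e)\,y_e\le1-\cost(\Lambda).
\end{equation}

\begin{proposition}[Guarantee at each height]\label{prop:greedy}
Let $s$ be a state of a node of height $h$, and let $G$ be given by a value oracle. With suitable polynomial sample sizes, Algorithm \ref{alg:plan} runs in polynomial time and returns a relaxed plan $X$ for $s$. With probability at least $1-2^{-n}$,
\[
G(X)\ge\big(\rho_h-6(h-1)\delta\big)\,\mathrm{OPT}(s,G).
\]
\end{proposition}
\begin{proof}
The functions $g$ and $\hat D$ are monotone and submodular and vanish at $\emptyset$, so the recursive calls are legitimate. Every recorded draw is a relaxed plan.

\emph{Sampling.} In round $t$, let $X$ be a draw and put $g_t=\E g(X)$ and $D(Y)=\E[g(X\cup Y)-g(X)]$. Call line \ref{line:sample} successful if $|\hat D(Y)-D(Y)|\le\delta/n$ for all $Y\subseteq\mathcal T$. By Hoeffding's inequality and a union bound over $2^N$ sets, $O((n/\delta)^2(N+\log(1/\zeta)))$ draws give failure probability at most $\zeta$.

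In line \ref{line:round}, give a draw the value $g(X)$ if it is recorded and $0$ otherwise. Call the line successful if some draw has value at least the expected value minus $\delta$. Values lie in $[0,1]$, so each draw achieves this with probability at least $\delta$, and $O(\delta^{-1}\log(1/\zeta))$ draws suffice.

The recursion has depth at most $d$. The total number of executions of these lines is polynomial and does not depend on the sample sizes. We can thus choose $\zeta$, with $\log(1/\zeta)$ polynomial, so that all executions succeed with probability at least $1-2^{-n}$. The running time is then polynomial. We assume success from now on and use induction on $h$.

\emph{The right iteration.} The cases in the first line are solved exactly. Otherwise the recursive calls have ratio $\beta=\rho_{h-1}-6(h-2)\delta$; if this number is negative, replace it by $0$. Write an optimal exact plan as $X^*=\bigcup_{e\in E^*}X^*_e$, where $E^*$ is its set of extensions. Since $G_1\le G(X^*)\le NG_1$, some $W$ satisfies $G(X^*)/(1+\delta)\le W\le G(X^*)$. Consider this $W$ and the guess $\Lambda=\{e\in E^*:\cost(e)>\delta^3\}$. Then $g(X^*)=1$, and the indicator vector of $E^*$ satisfies \eqref{eq:lp}. Since $\sum_ey_e\le n$ and $|E^*|\le n$, in round $t$ we have
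\begin{equation}\label{eq:direction}
\sum_ey_eD(Y_e)\ \ge\ \sum_{e\in E^*}\hat D(Y_e)-\delta\ \ge\ \beta\sum_{e\in E^*}D(X^*_e)-2\delta\ \ge\ \beta(1-g_t)-2\delta.
\end{equation}
The last step uses $\sum_eD(X^*_e)\ge D(X^*)=1-g_t$.

\emph{Progress in one round.} Let $\varphi(\tau)$ be the expectation of $g$ after moving mass $\tau y_e$ for every $e$, where $0\le\tau\le1/J$. This expectation is linear in each lottery. Let $X^{-e}$ be a draw that omits the child of $e$. By submodularity and monotonicity,
\[
\varphi'(0)=\sum_ey_e\,\E\big[g(X^{-e}\cup Y_e)-g(X^{-e})\big]\ge\sum_ey_eD(Y_e).
\]
The second derivative is a sum, over ordered pairs $e,e'$ at distinct children, of $y_ey_{e'}$ times an expected second difference of $g$. Every such difference is at least $-1$, so $\varphi''\ge-n^2$. With \eqref{eq:direction} and $J=n^2/\delta$ we obtain
\[
1-g_{t+1}\le(1-\beta/J)(1-g_t)+3\delta/J.
\]
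Since $g_0=0$, it follows that $g_J\ge1-e^{-\beta}-3\delta$.

\emph{Rounding.} In a final draw, the extensions from $\Lambda$ cost at most $\cost(\Lambda)$. The cost of those from $\Lambda'$ is a sum of independent terms in $[0,\delta^3]$ with mean at most $1-\cost(\Lambda)$, so its variance is at most $\delta^3$. By Chebyshev's inequality, the draw costs more than $1+\delta$ with probability at most $\delta$. As $g\le1$ and $1+\delta\le\lambda$, the expected value in line \ref{line:round} is at least $g_J-\delta$. The output therefore satisfies
\[
G(X)\ge(1-e^{-\beta}-5\delta)W,\quad\text{and hence}\quad G(X)\ge(1-e^{-\beta}-6\delta)\,G(X^*).
\]
The function $1-e^{-x}$ is increasing and $1$-Lipschitz for $x\ge0$, so \eqref{eq:rho} completes the induction.
\end{proof}

\subsection{Finding an assortment for the entire system}

For each $z=Z_1(1+\delta)^l\le nZ_1$, $l\in\mathbb Z_{\ge0}$, build $\mathcal T$, run \textsc{Plan} at the root with objective $F$, and turn the plan into an assortment by solving \eqref{eq:F}. Return the assortment of largest revenue.

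By Proposition \ref{prop:param}(c), one of these values satisfies $Z^*/(1+\delta)\le z\le Z^*$. For that value, Propositions \ref{prop:param}(a), \ref{prop:plans} and \ref{prop:greedy} give a feasible $S$ with $H_z(S)\ge(\rho_d-6d\delta)(1+\delta)^{-4d^2}v_0z$. Proposition \ref{prop:param}(b) then yields
\[
\Pi(S)\ge(\rho_d-6d\delta)(1+\delta)^{-4d^2-1}Z^*.
\]

Exact real powers are not needed. We may replace each $B^{\gamma_c}$ by a rational upper estimate and each $p^\alpha_j$ by a rational lower estimate, both within a factor $1+\delta$, and allow budgets up to $(1+\delta)^{2d}\,\overline v$. The proof of Proposition \ref{prop:plans} then goes through with exponents $O(d^2)$. Relative accuracy $\delta$ also suffices for $Z_1$ and for the final comparison. Taking $\delta$ small enough, we have proved the following.

\begin{theorem}\label{thm:alg}
Fix $d\ge2$ and $\varepsilon>0$. Under the $d$-level nested logit model, with an arbitrary matroid constraint and a cardinality limit in each bottom nest, a randomized polynomial-time algorithm returns a feasible assortment whose revenue is at least $(\rho_d-\varepsilon)Z^*$ with probability at least $1-2^{-n}$.
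\end{theorem}

The degree of the polynomial grows with $d$ and $1/\varepsilon$, and we make no claim of practical speed.

\section{Hardness of approximation}\label{sec:hard}

In this section $h=d-1$, and $[q]$ denotes $\{1,\dots,q\}$.

\subsection{A covering problem with several levels}

A \emph{label cover} instance is a simple bipartite graph with sides $A$ and $A'$, regular on each side, with a map $\pi_{ab}:[Q]\to[Q]$ for each edge $ab$, $a\in A$, $b\in A'$. A labeling $\sigma$ of the vertices \emph{satisfies} $ab$ if $\pi_{ab}(\sigma(a))=\sigma(b)$. For every $\eta>0$ there is a constant $Q$ for which it is NP-hard to distinguish \emph{yes-instances}, where some labeling satisfies all edges, from \emph{no-instances}, where every labeling satisfies at most a fraction $\eta$ of them \cite{almss,raz,feige}.

We use a version of Feige's set system. Fix an integer $q\ge2$. Let $U$ consist of all tuples $u=(b,c_1,\dots,c_q,\xi)$, where $b\in A'$, the $c_k$ are neighbors of $b$ (repetitions allowed), and $\xi$ is a map $[Q]\to[q]$. For $a\in A$ and $\sigma\in[Q]$, let
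\[
U(a,\sigma)=\{u:\ ab\text{ is an edge and }c_k=a\text{ for }k=\xi(\pi_{ab}(\sigma))\}.
\]
By regularity, $|U(a,\sigma)|=|U|/|A|$. If a labeling $\sigma$ satisfies all edges, the sets $U(a,\sigma(a))$ partition $U$, since $u$ lies exactly in the one with $a=c_{\xi(\sigma(b))}$.

There is one \emph{strategy} of depth $0$, and it covers the one-point set $U^0$. A strategy of depth $l\ge1$ chooses, for every $a\in A$, a label $\sigma(a)$ and a strategy of depth $l-1$. If the latter covers $P_a\subseteq U^{l-1}$, the whole strategy covers $\bigcup_aU(a,\sigma(a))\times P_a\subseteq U^l$. Put
\[
\theta_0=0,\qquad\theta_l=\Big(1-\frac{1-\theta_{l-1}}q\Big)^q.
\]
For fixed $l$, we have $1-\theta_l\to\rho_{l+1}$ as $q\to\infty$.

The next lemma bounds the coverage of several strategies at once, which is what the induction needs. Its inductive step is the kind of estimate used for concave coverage in \cite{dudycz,barman}. We use the convention $0^0=1$.

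\begin{lemma}\label{lem:sound}
In a no-instance, let $0\le l\le h$ and $0\le t\le q^{h-l}$. Any $t$ strategies of depth $l$, not necessarily distinct, leave uncovered at least a fraction $\theta_l^{\,t}-lq^{2h}\eta$ of $U^l$.
\end{lemma}
\begin{proof}
The case $l=0$ is clear. Let $l\ge1$, and let $\sigma^1,\dots,\sigma^t$ be the top-level labelings of the strategies. Choose $u\in U$ uniformly. For $i\in[t]$ and $k\in[q]$, put $\ell_{ik}=\pi_{c_kb}(\sigma^i(c_k))$. The number of pairs $(i,a)$ with $u\in U(a,\sigma^i(a))$ is
\[
\nu(u)=\big|\{(i,k):\xi(\ell_{ik})=k\}\big|\le qt\le q^{h-l+1}.
\]
The covered part of $\{u\}\times U^{l-1}$ comes from $\nu(u)$ strategies of depth $l-1$. By induction, the uncovered fraction of $U^l$ is at least $\E\,\theta_{l-1}^{\nu(u)}-(l-1)q^{2h}\eta$.

For $k\ne k'$ and any $i,i'$, we claim that $\Pr[\ell_{ik}=\ell_{i'k'}]\le\eta$. Label $A$ by $\sigma^i$, and label each $b\in A'$ by $\pi_{cb}(\sigma^{i'}(c))$ for a random neighbor $c$. The probability in question is the expected fraction of edges satisfied by this labeling, which proves the claim. So with probability at least $1-q^2t^2\eta\ge1-q^{2h}\eta$, no label occurs with two different indices $k$.

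Fix $b,c_1,\dots,c_q$ with this property. For each label $\ell$ that occurs, let $k_\ell$ be its index and $m_\ell$ its number of occurrences. Then $\sum_\ell m_\ell=qt$ and $\nu=\sum_\ell m_\ell I_\ell$, where the indicators $I_\ell$ of the events $\xi(\ell)=k_\ell$ are independent with mean $1/q$. By Jensen's inequality,
\[
\E_\xi\,\theta_{l-1}^{\nu}=\prod_\ell\E\big[(\theta_{l-1}^{I_\ell})^{m_\ell}\big]\ge\prod_\ell\Big(1-\frac{1-\theta_{l-1}}q\Big)^{m_\ell}=\theta_l^{\,t}.
\]
Hence $\E\,\theta_{l-1}^{\nu(u)}\ge\theta_l^{\,t}-q^{2h}\eta$, as required.
\end{proof}

\subsection{The construction of the nests}

The nests at depth $l\le h$ are the sequences $(a_1,\sigma_1,\dots,a_{l-1},\sigma_{l-1},a_l)$ with $a_i\in A$ and $\sigma_i\in[Q]$. The products are the sequences
\[
(a_1,\sigma_1,\dots,a_h,\sigma_h,\mathbf u),\qquad\mathbf u\in U(a_1,\sigma_1)\times\dots\times U(a_h,\sigma_h).
\]
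Ancestors correspond to prefixes. Products with the same $\mathbf u$ form a class, and the only constraint is to offer at most one product per class.

The children of a nest at depth $l$ fall into $Q$ \emph{groups} according to $\sigma_l$. At a nest of height $t$, every group has the same size $n_t$, where $n_1=(|U|/|A|)^h$ and $n_t=|A|$ for $t\ge2$.

Given an assortment, the \emph{score} of a product is $1$ if it is offered and $0$ otherwise. The score of a nest is the maximum, over its groups, of the average score in the group. A product is \emph{full} if it is offered. A nest is full if all children in one group are full and nothing is offered below the other groups.

We now choose the parameters so that the contribution of a nest to the revenue follows its score. All subtrees of height $t$ have the same shape, and a \emph{template} is a choice of parameters for this shape. Given a template, a number $\bar w_t>0$ and an assortment in the subtree, let $x$ be the attraction of its top node divided by $\bar w_t$. Let $y$ be $x$ times the expected revenue from a customer at that node, with $y=0$ if nothing is offered.

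\begin{lemma}\label{lem:gadget}
Let $0<\delta\le1/(5h)$. For $t=0,\dots,h$ there are a template and numbers $\bar w_t>0$ and $M_t\ge1$ such that, for every assortment,
\begin{enumerate}
\item[(a)] $y$ is at most the score of the top node plus $5t\delta$;
\item[(b)] if the top node is full, then $y\ge1-t\delta$ and $x\le M_t$.
\end{enumerate}
Weights are at least $1$, revenues are at most $1$, and both are integer powers of $2$. Nests of equal height have the same rational dissimilarity parameter in $[1-\delta,1)$. These parameter values and $M_t$ depend only on $t$, $Q$ and $\delta$.
\end{lemma}
\begin{proof}
For $t=0$, take the weight, the revenue, $\bar w_0$ and $M_0$ all equal to $1$.

Let $t\ge1$. Give the top node a rational parameter $\gamma\in[1-\delta,1)$ with $M_{t-1}^{\gamma-1}\ge1-\delta$. Let $\Gamma$ be the product of the parameters at heights $1,\dots,t-1$. Choose $K$ such that $K^{\min\{\gamma,1-\gamma\}/2}\ge1/\delta$ and both $K^{1/\Gamma}$ and $K^\gamma$ are integer powers of $2$. For each child in group $\sigma$, use the template of height $t-1$, with all weights multiplied by $K^{\sigma/\Gamma}$ and all revenues multiplied by $K^{-\sigma\gamma}$. This multiplies the attraction of the child by $K^\sigma$ and leaves the choice probabilities inside it unchanged. Put $\bar w_t=(n_t\bar w_{t-1})^\gamma$ and $M_t=K^QM_{t-1}$.

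Let $x_\sigma$ and $y_\sigma$ be the averages over group $\sigma$ of the children's values $x$ and $y$ in the unscaled template. Put $\Delta=\sum_\sigma K^\sigma x_\sigma$. We may assume $\Delta>0$, and we set $\tau_\sigma=K^\sigma/\Delta$. Direct substitution gives
\[
x=\Delta^\gamma,\qquad y=\sum_\sigma\tau_\sigma^{1-\gamma}y_\sigma.
\]
Revenues are at most $1$, so $y_\sigma\le x_\sigma\le1/\tau_\sigma$. By induction, $y_\sigma\le2$.

The numbers $\tau_\sigma$ form a geometric sequence with ratio $K$. A term with $\tau_\sigma\le K^{-1/2}$ is at most $2\tau_\sigma^{1-\gamma}$, and these terms total at most $2\delta/(1-\delta^2)$. A term with $\tau_\sigma>K^{1/2}$ is at most $\tau_\sigma^{-\gamma}$, and these total at most $\delta/(1-\delta^2)$. At most one term remains, and it equals $(\tau_\sigma y_\sigma)^{1-\gamma}y_\sigma^\gamma\le y_\sigma^\gamma$. Thus
\begin{equation}\label{eq:onegroup}
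y\le\max_\sigma y_\sigma^\gamma+4\delta.
\end{equation}
Since $y_\sigma^\gamma\le\gamma y_\sigma+1-\gamma\le y_\sigma+\delta$, part (a) follows by induction.

If the node is full with group $\sigma$, then $\Delta=K^\sigma x_\sigma$ and $x_\sigma\le M_{t-1}$. Hence $x\le M_t$ and
$y=y_\sigma x_\sigma^{\gamma-1}\ge(1-(t-1)\delta)(1-\delta)\ge1-t\delta$.
\end{proof}

\subsection{The gap for the whole problem}

Fix $\delta\le1/(5h)$ with $1/\delta$ a positive integer. Choose $q$ with $1-\theta_h\le\rho_d+\delta$, then $\eta$ with $hq^{2h}\eta\le\delta$, and then $Q$. Give every nest at depth $1$ the template of height $h$. Let $v_0$ be the total weight of all products divided by $\delta$. The instance has polynomial size.

All weights are at least $1$, so $w_k(S)\le V_k(S)$ in every nest and $V_{\rm root}(S)\le\delta v_0$. Let $\bar y(S)$ be the average of $y$ over the nests at depth $1$, and put $Z_0=|A|\bar w_h/v_0$. Then
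\begin{equation}\label{eq:sandwich}
\frac{Z_0\,\bar y(S)}{1+\delta}\le\Pi(S)\le Z_0\,\bar y(S).
\end{equation}

In a yes-instance, take a labeling $\sigma$ that satisfies all edges, and offer the products with $\sigma_l=\sigma(a_l)$ for every $l$. The sets $\prod_lU(a_l,\sigma(a_l))$ partition $U^h$, so exactly one product per class is offered. Every nest at depth $1$ is full. Hence
\[
Z^*\ge Z_0\,\frac{1-h\delta}{1+\delta}.
\]

In a no-instance, take any feasible $S$, and in each nest select a group that attains its score. These selections define a strategy of depth $h$. The average score at depth $1$ is the number of offered products reached through selected groups, divided by $|A|^hn_1=|U|^h$. These products have distinct points $\mathbf u$, all covered by the strategy. By Lemma \ref{lem:sound} with $t=1$, the average score is at most $1-\theta_h+hq^{2h}\eta\le\rho_d+2\delta$. Lemma \ref{lem:gadget}(a) and \eqref{eq:sandwich} give
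\[
Z^*\le Z_0\,(\rho_d+2\delta+5h\delta).
\]
The ratio of the two bounds tends to $\rho_d$ as $\delta\to0$, and $Z_0$ can be computed to any fixed relative accuracy in polynomial time.

For $d=2$, the same construction works with any fixed rational $\gamma\in(0,1)$. Indeed, \eqref{eq:onegroup} did not use $\gamma\ge1-\delta$, and a full bottom nest has $y=1$. In a bottom nest, $\max_\sigma y_\sigma$ is the score. So in a no-instance, \eqref{eq:onegroup} and concavity give $\bar y(S)\le(\rho_2+2\delta)^\gamma+4\delta$. We collect these conclusions.

\begin{theorem}\label{thm:hard}
Fix $d\ge2$ and $\varepsilon>0$. Under the $d$-level nested logit model, suppose that the products are partitioned into classes and that at most one product per class may be offered. It is NP-hard to approximate $Z^*$ within a factor $\rho_d+\varepsilon$. This holds even if all dissimilarity parameters lie in $[1-\varepsilon,1)$ and all product weights and revenues come from a finite set that depends only on $d$ and $\varepsilon$.

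For $d=2$ and any fixed rational $\gamma\in(0,1)$ shared by all nests, it is NP-hard to approximate $Z^*$ within a factor $(1-1/e)^\gamma+\varepsilon$.
\end{theorem}

Thus the ratio in Theorem \ref{thm:alg} is optimal for every $d$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Since $\rho_d\to0$ and $1/\rho_{d+1}-1/\rho_d\to1/2$, we have $\rho_d\sim2/d$. In particular, every constant ratio is NP-hard when the depth is part of the input.

The threshold $\rho_d$ is a worst case over the dissimilarity parameters. For two levels and one fixed $\gamma$, our results place the threshold between $1-1/e$ and $(1-1/e)^\gamma$, and its exact value remains open. For $\gamma=1/2$, the value in the experiments of \cite{xie}, ratio $0.796$ is already NP-hard.

Finally, no comparable guarantee is possible under totally unimodular constraints, although they are tractable for MNL.

\begin{proposition}[Totally unimodular constraints]
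Fix a rational $\gamma\in(0,1)$ and $\varepsilon>0$. With two levels, $m$ nests of parameter $\gamma$, and totally unimodular constraints, it is NP-hard to approximate the optimal revenue within a factor $m^{\varepsilon-1}$.
\end{proposition}
\begin{proof}
Take a graph on $m$ vertices. Nest $i$ has a main product of weight $1$ and revenue $1$. For each neighbor $i'$ of $i$, it also has a product of weight $m^{\lceil1/(1-\gamma)\rceil}$ and revenue $0$, which must be offered exactly when the main product of $i'$ is. Each constraint equates two variables, so the system is totally unimodular.

Nest $i$ adds $1$ to the numerator of $\Pi$ if its main product is offered and those of its neighbors are not. Otherwise it adds at most $1/m$. The largest numerator therefore lies between the independence number and that number plus one. If $v_0$ is the total product weight, the denominator lies in $[v_0,2v_0]$. So the optimal revenue determines the independence number within a factor $4$. That number is NP-hard to approximate within $m^{\varepsilon'-1}$ for every $\varepsilon'>0$ \cite{zuckerman}.
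\end{proof}

\end{document}
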